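\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{H\hspace{-3pt}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\barS}{\overline{S}}
\newcommand{\Smc}{S^{\mathrm{mc}}}
\newcommand{\Ssa}{S^{\mathrm{sa}}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\argmax}{argmax}

\title{A Short Convergence Proof for the\\ Stochastic Approximation Proximal-Gradient Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Stochastic Approximation Proximal-Gradient (SAPG) algorithm maximizes a penalized likelihood whose gradient is estimated by a running average of Markov chain samples. Fort, Ollier and Samson proved that its iterates converge almost surely to a maximizer when the log-likelihood is concave, for biased as well as unbiased samplers. We give a short, self-contained proof of their theorem. One identity removes the running average, a second one removes the Markovian bias, and an elementary convexity inequality concludes. The argument also shows that the three additional conditions which they impose on the step sizes and batch sizes in the biased case can be dropped.
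\end{abstract}

\section{Introduction}
Penalized likelihood inference leads to the problem
\begin{equation}\label{eq:problem}
\argmax_{\theta\in\R^d}F(\theta),\qquad F:=\ell-g,
\end{equation}
which we consider under the following conditions.

\begin{assumption}\label{H1}
The penalty $g:\R^d\to[0,+\infty]$ is a proper, lower semi-continuous convex function.
\end{assumption}

\begin{assumption}\label{H2}
On the set $\Theta:=\{g+|\ell|<\infty\}$, the function $\ell:\R^d\to\R\cup\{-\infty\}$ has an $L$-Lipschitz gradient, given by
\[
\nabla\ell(\theta)=\nabla\phi(\theta)+\Psi(\theta)\barS(\theta),\qquad
\barS(\theta):=\int_{\mathsf Z}S(z)\,\pi_\theta(\mathrm dz).
\]
Here $\pi_\theta$ is a probability measure on a measurable space $\mathsf Z$, the map $S:\mathsf Z\to\R^q$ is measurable, and $\Psi(\theta)$ is a $d\times q$ matrix.
\end{assumption}

The typical example is a latent variable model, such as a mixed effect model, whose complete likelihood belongs to an exponential family. Then $\pi_\theta$ is the posterior law of the latent variables, and $\barS(\theta)$ has to be estimated by Markov chain Monte Carlo. Section~\ref{sec:algo} recalls the SAPG algorithm, designed for this situation by Fort, Ollier and Samson~\cite{FOS}.

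Section~\ref{sec:cvg} deals with their main result, the almost-sure convergence of SAPG \cite[Theorem~6]{FOS}. The original proof is the only one we know of. It builds on the analysis of perturbed Proximal-Gradient algorithms by Atchad\'e, Fort and Moulines~\cite{AFM}. Later almost-sure results cover parts of the setting: \cite{SGD} treats momentum with independent noise and no penalty, and \cite{PB} treats iterate-dependent Markovian noise with bounded subgradients and no running average.

Our proof adapts two known devices. The first is the moving-average form of the heavy ball method \cite{GFJ,SGD}. We apply it to the partial sums of the errors instead of the iterates, so that the proximal map does not interfere. The second is the perturbed test function method \cite[Chapter~6]{KY}, in which the noise is corrected by a weighted forecast of its future values. The last step is the classical quasi-Fej\'er argument, with signed errors as in \cite[Lemma~1]{AFM}. These references are given for credit only: no result from them, or from \cite{FOS}, is used.

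Section~\ref{sec:examples} illustrates the assumptions on two examples. The proofs are in the Appendix.

\section{The SAPG algorithm}\label{sec:algo}
For $\gamma>0$ and $x\in\R^d$, set
\[
\Prox_{\gamma,g}(x):=\argmin_{\tau\in\Theta}\Big\{g(\tau)+\frac1{2\gamma}\|x-\tau\|^2\Big\}.
\]
As in \cite{FOS}, it is part of the setting that this minimum is attained. This is automatic when $\ell$ is finite on $\{g<\infty\}$.

Let $\{P_\theta,\theta\in\Theta\}$ be a measurable family of Markov kernels on $\mathsf Z$ with $\pi_\theta P_\theta=\pi_\theta$. The inputs of the algorithm are deterministic: initial values $\theta_0\in\Theta$, $Z_0\in\mathsf Z$, $\Ssa_0\in\R^q$, step sizes $\gamma_n\in(0,1/L]$ and $\delta_n\in(0,1)$, and integer batch sizes $m_n\ge1$.

We number the draws consecutively. Set $t_0:=0$ and $t_n:=m_1+\dots+m_n$. Iteration $n\ge1$ consists of three steps.
\begin{itemize}
\item \emph{Simulation.} For $t_{n-1}<t\le t_n$, given the past, draw $Z_t\sim P_{\theta_{n-1}}(Z_{t-1},\cdot)$.
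\item \emph{Expectation.} Compute
\begin{equation}\label{eq:sa}
\Smc_n:=\frac1{m_n}\sum_{t=t_{n-1}+1}^{t_n}S(Z_t),\qquad
\Ssa_n:=(1-\delta_n)\Ssa_{n-1}+\delta_n\Smc_n .
\end{equation}
\item \emph{Maximization.} Set
\begin{equation}\label{eq:update}
\theta_n:=\Prox_{\gamma_n,g}(\theta_{n-1}+\gamma_nG_n),\qquad
G_n:=\nabla\phi(\theta_{n-1})+\Psi(\theta_{n-1})\Ssa_n .
\end{equation}
\end{itemize}

\section{Convergence of SAPG}\label{sec:cvg}
Let $\F_n:=\sigma(Z_t,\,t\le t_n)$. We speak of the \emph{unbiased case} when
\[
\E[\Smc_n\mid\F_{n-1}]=\barS(\theta_{n-1})\qquad\text{for all }n\ge1,
\]
and of the \emph{biased case} otherwise. This covers the meaning used in \cite[Appendix~D]{FOS}. The definition in \cite[Section~3]{FOS} can also be read with $\Ssa_n$ in place of $\Smc_n$; that easier case is settled at the end of Appendix~\ref{app:sa}.

The conditions on the objective function are those of \cite{FOS}.

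\begin{assumption}\label{H3}
\begin{enumerate}[a)]
\item $\ell$ is concave, and $\calL:=\argmax_\Theta F\ne\emptyset$.
\item $\sup_{\theta\in\Theta}\|\theta\|<\infty$.
\item $\nabla\phi$, $\Psi$ and $\barS$ are Lipschitz on $\Theta$.
\item For some $C<\infty$, $\|\Prox_{\gamma,g}(\theta)-\theta\|\le C\gamma$ for all $\theta\in\Theta$ and $\gamma\in(0,1/L]$.
\end{enumerate}
\end{assumption}

For a function $V\ge1$ on $\mathsf Z$, write $|f|_V:=\sup\|f\|/V$ for a function $f$, and $\|\mu\|_V:=\int V\,\mathrm d|\mu|$ for a signed measure $\mu$.

\begin{assumption}\label{H4}
There are a measurable $W:\mathsf Z\to[1,\infty)$ and constants $\lambda,\rho\in(0,1)$ and $b,C<\infty$ such that, for all $\theta,\theta'\in\Theta$, $z\in\mathsf Z$ and $k\ge0$:
\begin{enumerate}[a)]
\item $|S|_{\sqrt W}<\infty$ and $P_\theta W\le\lambda W+b$;
\item $\|P_\theta^k(z,\cdot)-\pi_\theta\|_W\le C\rho^kW(z)$;
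\item $\|\pi_\theta-\pi_{\theta'}\|_{\sqrt W}+W(z)^{-1/2}\|P_\theta(z,\cdot)-P_{\theta'}(z,\cdot)\|_{\sqrt W}\le C\|\theta-\theta'\|$.
\end{enumerate}
\end{assumption}

In \cite{FOS} the range of $\lambda$ is printed as $(0,1]$. We read this as a misprint and exclude $\lambda=1$, as \cite{AFM} does. Indeed, the original proof divides by $1-\lambda$ \cite[Lemma~12]{FOS}, and Section~\ref{sec:lambda} shows that the theorem is false if $\lambda=1$ is allowed.

Our first result concerns the batch means. Its weights are only subject to a summability condition, and may oscillate arbitrarily.

\begin{proposition}\label{prop:mc}
Assume H1--H3, H4a-b), $\sum_n\gamma_n^2<\infty$ and, in the biased case, H4c). Let $A:\Theta\to\R^{d'\times q}$ be Lipschitz, and let $c_n\ge0$ be deterministic with $\sum_nc_n^2/m_n<\infty$. Then the series
\[
\sum_nc_nA(\theta_{n-1})\big(\Smc_n-\barS(\theta_{n-1})\big)
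\]
converges almost surely.
\end{proposition}

This is proved in Appendix~\ref{app:mc}. To pass from $\Smc_n$ to $\Ssa_n$, we use condition H5a) of \cite{FOS}.

\begin{assumption}\label{H5}
$\sum_n\gamma_n=\infty$, $\sum_n\gamma_n^2<\infty$ and, with $\D_n:=\sum_{k\ge n}\prod_{j=n}^k(1-\delta_j)$,
\[
\sum_n\big(\gamma_{n-1}\gamma_n+\gamma_{n-1}^2+|\gamma_n-\gamma_{n-1}|\big)\D_n<\infty,\qquad
\sum_n\frac{\gamma_n^2\delta_n^2(1+\D_{n+1})^2}{m_n}<\infty .
\]
\end{assumption}

\begin{proposition}\label{prop:sa}
Assume H1--H3, H4a-b), H5 and, in the biased case, H4c). For every Lipschitz map $A:\Theta\to\R^{d'\times q}$, the series
\[
\sum_n\gamma_nA(\theta_{n-1})\big(\Ssa_n-\barS(\theta_{n-1})\big)
\]
converges almost surely.
\end{proposition}

Appendix~\ref{app:sa} deduces this from Proposition~\ref{prop:mc}. The main result follows in Appendix~\ref{app:thm}.

\begin{theorem}\label{thm:main}
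Assume H1--H3, H4a-b), H5 and, in the biased case, H4c). Then the SAPG sequence $\{\theta_n,n\ge0\}$ converges almost surely to a point of $\calL$.
\end{theorem}

This is \cite[Theorem~6]{FOS} without its assumption H5b), which requires three more series to converge in the biased case. The proof is shortened in three places.
\begin{enumerate}[(i)]
\item In \cite{FOS}, the recursion \eqref{eq:sa} is unrolled, which yields four double series whose order of summation is then exchanged. Here the recursion is used for one step only, in \eqref{eq:increment}.
\item The bias is treated there with the Poisson equation, an imported regularity result for its solution \cite[Lemma~4.2]{FMP}, and a summation by parts. The latter produces differences of successive weights, which H5b) serves to control. Here the weights sit inside the correction \eqref{eq:u}, which telescopes exactly, so these differences never arise.
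\item The conclusion is drawn there from \cite[Theorem~2]{AFM}. That criterion involves the exact Proximal-Gradient map, whose regularity in $(\gamma,\theta)$ must also be imported. Here the inequality \eqref{eq:fejer} pairs the error with $\theta_{n-1}$ itself, and neither result is needed.
\end{enumerate}

\section{Illustration on toy examples}\label{sec:examples}
This section plays no role in the proofs.

\subsection{Irregular batch sizes}
If H5 holds with $m_n=1$, it holds for every sequence of batch sizes. For instance, take $\gamma_n=1/(Ln)$ and $\delta_n=1/2$, so that $\D_n=1$, and let $m_n$ alternate between $1$ and $2$. Then H5 holds. However, the first series in H5b) of \cite{FOS}, namely $\sum_n\gamma_{n+1}|\delta_{n+1}/m_{n+1}-\delta_n/m_n|$, diverges. Theorem~\ref{thm:main} is therefore strictly more general than the original statement.

\subsection{The value $\lambda=1$}\label{sec:lambda}
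Write $\theta=(x,y)\in\R^2$. Let $g=0$ on $[-1,1]^2$ and $g=+\infty$ elsewhere. Let $\ell=\phi=-\|\theta\|^2/2$ and $\Psi=(0,1)^\top$, so that $\calL=\{0\}$. On $\mathsf Z=\{0,1,2,\dots\}\times\{\pm1\}^2$, set
\[
W(k,u,v):=1+k,\qquad S(k,u,v):=u\sqrt k .
\]
From $(k,u,v)$, the kernel $P_\theta$ draws a fair sign $u'$. It moves to $(k+1,u',u)$ if $kx=1$, and to $(0,u',u)$ otherwise. For all $\theta$ and $z$, $P_\theta^2(z,\cdot)$ is the uniform law $\pi_\theta$ on $\{0\}\times\{\pm1\}^2$. Hence $\barS=0$, and H1--H3 and H4a-b) hold, except that $\lambda=1$ (with $b=1$).

Take $\gamma_n=1/(n+1)$, $\delta_n=1/2$ and $m_n=1$, which satisfy H5. Start from $\theta_0=(1,0)$, $Z_0=(1,1,1)$ and $\Ssa_0=1$. By induction, $x_n=1/(n+1)$ and $Z_n=(n+1,u_n,u_{n-1})$, where $u_1,u_2,\dots$ are independent fair signs. We are thus in the unbiased case.

On the event $\{\theta_n\to0\}$ the projection on the square is eventually inactive, so that $(n+1)y_n=ny_{n-1}+\Ssa_n$ for large $n$. On this event $n^{-1}\sum_{k=1}^n\Ssa_k\to0$, and \eqref{eq:sa} gives $n^{-1}\sum_{k=1}^nu_k\sqrt{k+1}\to0$. But this last sequence converges in law to $\mathcal N(0,1/2)$, by Lindeberg's theorem. Hence $\mathbb P(\theta_n\to0)=0$.

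If unbiasedness is required of $\Ssa_n$, take instead $S(k,u,v):=2u\sqrt k-v\sqrt{(k-1)_+}$. Then $\Ssa_n=u_n\sqrt{n+1}$, and the conclusion is the same.

\section{Conclusion}
The convergence of SAPG follows from the martingale convergence theorem and the identities \eqref{eq:telescope} and \eqref{eq:increment}. Biased and unbiased samplers can be run with the same step sizes and batch sizes. The only additional condition in the biased case is the regularity H4c) of the kernels.

\appendix
\bigskip
\noindent\textbf{\large Appendix}
\medskip

\noindent Throughout, H1--H3 and H4a-b) are in force, and $C$ denotes a finite deterministic constant which may change from line to line. By H3b), Lipschitz maps on $\Theta$ are bounded. We use two textbook facts about random vectors $X_n$. If $\sum_n\E\|X_n\|<\infty$, then $\sum_nX_n$ converges almost surely. The same conclusion holds if the $X_n$ are martingale increments with $\sum_n\E\|X_n\|^2<\infty$.

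\section{Technical lemmas}

\begin{lemma}\label{lem:prox}
A point $p\in\Theta$ equals $\Prox_{\gamma,g}(x)$ if and only if
\begin{equation}\label{eq:vi}
\gamma\big(g(p)-g(\tau)\big)\le\ps{x-p}{p-\tau}\qquad\text{for all }\tau\in\Theta .
\end{equation}
The map $\Prox_{\gamma,g}$ is $1$-Lipschitz, and $\Theta$ is compact.
\end{lemma}

\begin{proof}
The set $\Theta=\{g<\infty\}\cap\{\ell>-\infty\}$ is convex, and \eqref{eq:vi} is the first-order optimality condition of the convex problem defining $\Prox_{\gamma,g}(x)$. Adding two instances of it gives $\|p-p'\|^2\le\ps{x-x'}{p-p'}$, hence the Lipschitz bound.

It remains to see that $\Theta$ is closed. Let $x_k\in\Theta$ tend to $x$, and set $p_k:=\Prox_{1/k,g}(x_k)$ and $v_k:=k(x_k-p_k)$. By H3d) the $v_k$ are bounded. Thus $p_k\to x$, and $v_k\to v$ along a subsequence. By \eqref{eq:vi}, $p_k=\Prox_{1,g}(p_k+v_k)$. In the limit, $x=\Prox_{1,g}(x+v)\in\Theta$.
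\end{proof}

\begin{lemma}\label{lem:moments}
Set $R_n:=1+\|\Ssa_n\|+\sqrt{W(Z_{t_n})}$. Then
\[
\sup_t\E[W(Z_t)]<\infty,\qquad\sup_n\E[R_n^2]<\infty,\qquad\|\theta_n-\theta_{n-1}\|\le C\gamma_nR_n .
\]
\end{lemma}

\begin{proof}
By H4a), $\E[W(Z_t)]\le\lambda\E[W(Z_{t-1})]+b$. This gives the first bound, and shows that the $S(Z_t)$ are bounded in $L^2$. The second bound follows, because $\Ssa_n$ is a convex combination, with deterministic weights, of $\Ssa_0$ and the $S(Z_t)$. Finally, Lemma~\ref{lem:prox} and H3d) give
\[
\|\theta_n-\theta_{n-1}\|\le\gamma_n\|G_n\|+\|\Prox_{\gamma_n,g}(\theta_{n-1})-\theta_{n-1}\|\le C\gamma_nR_n .\qedhere
\]
\end{proof}

The next estimate is of a standard kind in adaptive Markov chain Monte Carlo; compare \cite{AM}.

\begin{lemma}\label{lem:kernels}
Set $h_k(\theta,z):=P_\theta^kS(z)-\barS(\theta)$ and $r:=\sqrt\rho$. Then $|h_k(\theta,\cdot)|_{\sqrt W}\le Cr^k$ for $k\ge0$. Under H4c), we also have, for $k\ge1$,
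\[
|h_k(\theta,\cdot)-h_k(\theta',\cdot)|_{\sqrt W}\le Ckr^k\|\theta-\theta'\| .
\]
\end{lemma}

\begin{proof}
The measure $\mu:=P_\theta^k(z,\cdot)-\pi_\theta$ satisfies $|\mu|(\mathsf Z)\le2$. By the Cauchy--Schwarz inequality and H4b),
\[
\|\mu\|_{\sqrt W}\le(2\|\mu\|_W)^{1/2}\le Cr^k\sqrt{W(z)} ,
\]
which proves the first claim. Let $Q_\theta f:=P_\theta f-\pi_\theta(f)$. By invariance, $Q_\theta^kf=P_\theta^kf-\pi_\theta(f)$ for $k\ge1$, so that $h_k(\theta,\cdot)=Q_\theta^kS$. In the operator norm induced by $|\cdot|_{\sqrt W}$, the above bound gives $\|Q_\theta^k\|\le Cr^k$ for all $k\ge0$, and H4c) gives $\|Q_\theta-Q_{\theta'}\|\le C\|\theta-\theta'\|$. The second claim now follows from
\[
Q_\theta^k-Q_{\theta'}^k=\sum_{j=0}^{k-1}Q_\theta^{j}\,(Q_\theta-Q_{\theta'})\,Q_{\theta'}^{k-1-j}.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:mc}}\label{app:mc}
Denote the $n$-th term of the series by
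\[
\xi_n:=\frac{c_n}{m_n}A(\theta_{n-1})\sum_{t=t_{n-1}+1}^{t_n}h_0(\theta_{n-1},Z_t).
\]
Let $t_{n-1}<s\le t\le t_n$. Conditioning on $Z_0,\dots,Z_s$ and using Lemmas~\ref{lem:moments} and~\ref{lem:kernels}, we get
\[
\E\ps{h_0(\theta_{n-1},Z_s)}{h_0(\theta_{n-1},Z_t)}
=\E\ps{h_0(\theta_{n-1},Z_s)}{h_{t-s}(\theta_{n-1},Z_s)}\le Cr^{t-s}.
\]
Summing over $s$ and $t$ gives $\E\|\xi_n\|^2\le Cc_n^2/m_n$, so that $\sum_n\E\|\xi_n\|^2<\infty$. In the unbiased case the $\xi_n$ are martingale increments, and the proof is complete.

In the biased case, give the draw $Z_t$ the weight $\alpha_t:=c_n/m_n$, for $t_{n-1}<t\le t_n$. Then $\sum_t\alpha_t^2=\sum_nc_n^2/m_n<\infty$. For $n\ge0$, define
\begin{equation}\label{eq:u}
u_n(\theta):=A(\theta)\sum_{k\ge1}\alpha_{t_n+k}\,h_k(\theta,Z_{t_n}),\qquad
\kappa_n:=\sum_{k\ge1}kr^k\alpha_{t_n+k}.
\end{equation}
In words, $u_n(\theta)$ is the forecast of the rest of the series if the parameter were frozen at $\theta$ after iteration $n$. By the Cauchy--Schwarz inequality, and since the $t_n$ are distinct,
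\[
\sum_n\kappa_n^2\le\Big(\sum_kkr^k\Big)^2\sum_t\alpha_t^2<\infty .
\]
By Lemma~\ref{lem:kernels}, for all $\theta,\theta'\in\Theta$,
\begin{equation}\label{eq:ubounds}
\|u_n(\theta)\|\le C\kappa_nR_n,\qquad
\|u_n(\theta)-u_n(\theta')\|\le C\kappa_nR_n\|\theta-\theta'\| .
\end{equation}

Given $\F_{n-1}$, the $n$-th batch is a Markov chain with kernel $P_{\theta_{n-1}}$, started from $Z_{t_{n-1}}$. Since $P_\theta^jh_k(\theta,\cdot)=h_{j+k}(\theta,\cdot)$, we have
\begin{align*}
\E[\xi_n\mid\F_{n-1}]&=A(\theta_{n-1})\sum_{k=1}^{m_n}\alpha_{t_{n-1}+k}\,h_k(\theta_{n-1},Z_{t_{n-1}}),\\
\E[u_n(\theta_{n-1})\mid\F_{n-1}]&=A(\theta_{n-1})\sum_{k>m_n}\alpha_{t_{n-1}+k}\,h_k(\theta_{n-1},Z_{t_{n-1}}).
\end{align*}
The right-hand sides add up to $u_{n-1}(\theta_{n-1})$. Therefore
\[
\partial M_n:=\xi_n+u_n(\theta_{n-1})-u_{n-1}(\theta_{n-1})
\]
is a martingale increment, and
\begin{equation}\label{eq:telescope}
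\sum_{n=1}^N\xi_n=\sum_{n=1}^N\partial M_n+\sum_{n=1}^N\big(u_n(\theta_n)-u_n(\theta_{n-1})\big)+u_0(\theta_0)-u_N(\theta_N).
\end{equation}
By \eqref{eq:ubounds} and Lemma~\ref{lem:moments},
\begin{gather*}
\E\|\partial M_n\|^2\le C\big(c_n^2/m_n+\kappa_n^2+\kappa_{n-1}^2\big),\\
\E\|u_n(\theta_n)-u_n(\theta_{n-1})\|\le C\kappa_n\gamma_n,\qquad
\E\|u_n(\theta_n)\|^2\le C\kappa_n^2 .
\end{gather*}
All three bounds are summable. Hence, almost surely, both sums on the right of \eqref{eq:telescope} converge and $u_N(\theta_N)\to0$.\qed

\section{Proof of Proposition~\ref{prop:sa}}\label{app:sa}
Set $e(\theta,s):=A(\theta)(s-\barS(\theta))$. This function is affine in $s$. Its norm and its Lipschitz constant in $\theta$ are at most $C(1+\|s\|)$. By H5 and the definition of $\D_n$,
\[
0<\D_n<\infty,\qquad\D_n=(1-\delta_n)(1+\D_{n+1}).
\]
Consider the partial sums of the series and their extrapolation:
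\[
U_n:=\sum_{k=1}^n\gamma_k\,e(\theta_{k-1},\Ssa_k),\qquad V_n:=U_n+\D_{n+1}(U_n-U_{n-1}),
\]
with $U_0:=0$. Set $c_n:=\gamma_n\delta_n(1+\D_{n+1})$. For $n\ge2$, one application of \eqref{eq:sa} gives
\begin{align}
V_n-V_{n-1}&=(1+\D_{n+1})\gamma_n\,e(\theta_{n-1},\Ssa_n)-\D_n\gamma_{n-1}\,e(\theta_{n-2},\Ssa_{n-1})\notag\\
&=c_n\,e(\theta_{n-1},\Smc_n)+\D_n\big\{\gamma_n\,e(\theta_{n-1},\Ssa_{n-1})-\gamma_{n-1}\,e(\theta_{n-2},\Ssa_{n-1})\big\}.\label{eq:increment}
\end{align}
By H5, $\sum_nc_n^2/m_n<\infty$, so Proposition~\ref{prop:mc} applies to the first term of \eqref{eq:increment}. By Lemma~\ref{lem:moments}, the norm of the second term is at most
\[
C\,\D_n\big(|\gamma_n-\gamma_{n-1}|+\gamma_{n-1}^2\big)R_{n-1}^2 ,
\]
whose expectation is summable by H5. Hence $V_n$ converges almost surely.

Now $U_n$ is a running average of $V_n$, since $(1+\D_{n+1})U_n=\D_{n+1}U_{n-1}+V_n$. With $w_0:=1$ and $w_n:=w_{n-1}(1+1/\D_{n+1})$, this relation reads $w_nU_n=w_{n-1}U_{n-1}+(w_n-w_{n-1})V_n$. Thus
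\[
U_n=\frac1{w_n}\sum_{k=1}^n(w_k-w_{k-1})V_k .
\]
The sequence $w_n$ increases. If it tends to infinity, then $U_n\to\lim_kV_k$ by Ces\`aro's lemma. Otherwise $w_n$ converges and the sum converges absolutely. In both cases $U_n$ converges almost surely.\qed

\paragraph{Remark.} Suppose instead that $\E[\Ssa_n\mid\F_{n-1}]=\barS(\theta_{n-1})$ for all $n$. Then $U_n$ is itself a martingale, with $\E\|U_n-U_{n-1}\|^2\le C\gamma_n^2$ by Lemma~\ref{lem:moments}. So Proposition~\ref{prop:sa}, and with it Theorem~\ref{thm:main}, holds without H4c) under this reading of ``unbiased'' as well.

\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}
Write $G_n=\nabla\ell(\theta_{n-1})+\eta_n$, where $\eta_n:=\Psi(\theta_{n-1})(\Ssa_n-\barS(\theta_{n-1}))$. Note that $\|\eta_n\|\le CR_n$. Almost surely, the three series
\begin{equation}\label{eq:three}
\sum_n\gamma_n\eta_n,\qquad\sum_n\gamma_n\ps{\eta_n}{\theta_{n-1}},\qquad\sum_n\gamma_n^2R_n^2
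\end{equation}
converge. For the first two, apply Proposition~\ref{prop:sa} to the Lipschitz maps $A(\theta)=\Psi(\theta)$ and $A(\theta)=\theta^\top\Psi(\theta)$. The third has finite expectation by Lemma~\ref{lem:moments}. Fix an outcome for which all three converge.

Let $\tau\in\calL$. By the concavity of $\ell$, the Lipschitz property of $\nabla\ell$, H3b) and Lemma~\ref{lem:moments},
\begin{align*}
\ps{G_n}{\theta_n-\tau}
&=\ps{\nabla\ell(\theta_n)}{\theta_n-\tau}+\ps{\eta_n}{\theta_{n-1}-\tau}\\
&\qquad+\ps{\nabla\ell(\theta_{n-1})-\nabla\ell(\theta_n)}{\theta_n-\tau}+\ps{\eta_n}{\theta_n-\theta_{n-1}}\\
&\le\ell(\theta_n)-\ell(\tau)+\ps{\eta_n}{\theta_{n-1}-\tau}+C\gamma_nR_n^2 .
\end{align*}
Applying \eqref{eq:vi} to the update \eqref{eq:update}, we obtain
\begin{align}
\|\theta_n-\tau\|^2-\|\theta_{n-1}-\tau\|^2
&\le2\ps{\theta_n-\theta_{n-1}}{\theta_n-\tau}\notag\\
&\le2\gamma_n\big(\ps{G_n}{\theta_n-\tau}+g(\tau)-g(\theta_n)\big)\notag\\
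&\le-2\gamma_n\chi_n+\varepsilon_n(\tau),\label{eq:fejer}
\end{align}
where
\[
\chi_n:=\max_\Theta F-F(\theta_n)\ge0,\qquad
\varepsilon_n(\tau):=2\gamma_n\ps{\eta_n}{\theta_{n-1}-\tau}+C\gamma_n^2R_n^2 .
\]
By \eqref{eq:three}, $\sum_n\varepsilon_n(\tau)$ converges for every $\tau\in\calL$ simultaneously. So the sequence $\|\theta_n-\tau\|^2-\sum_{k\le n}\varepsilon_k(\tau)$ is bounded below, and by \eqref{eq:fejer} it decreases by at least $2\gamma_n\chi_n$ at step $n$. It follows that $\sum_n\gamma_n\chi_n<\infty$, and that $\lim_n\|\theta_n-\tau\|$ exists for every $\tau\in\calL$.

Since $\sum_n\gamma_n=\infty$, we have $\liminf_n\chi_n=0$. By the compactness of $\Theta$, there is a subsequence along which $\chi_n\to0$ and $\theta_n\to\theta_\infty\in\Theta$. As $F$ is upper semi-continuous on $\Theta$, the point $\theta_\infty$ belongs to $\calL$. Hence $\lim_n\|\theta_n-\theta_\infty\|$ exists, and the subsequence shows that it is zero.\qed

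\end{document}
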